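# Searching for the Inner Value: Faster Gradient-Free Methods for Nonconvex Nonsmooth Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic compositional optimization (SCO) minimizes an expected function of another expectation. When both functions are only Lipschitz, the best published zeroth-order complexity for finding a $(\delta,\epsilon)$-Goldstein stationary point is $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-5})$. We improve all three exponents under the same assumptions, and show that the exponent of $\delta$ is governed by the number $k$ of random coordinates of the inner function. For every fixed $k\ge2$, our method uses $\tilde{\mathcal O}(d\delta^{-2k/(k+2)}\epsilon^{-3}+d\delta^{-2}\epsilon^{-2})$ queries. It estimates the inner value coarsely and searches over the possible errors. A lower bound in logarithmic dimension shows that these exponents of $\delta$ and $\epsilon$ are optimal. For $k\le2$ and $\epsilon\le\delta$, the method attains the rate $\tilde{\mathcal O}(d\delta^{-1}\epsilon^{-3})$ of problems without composition.

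## 1 Introduction

We study the SCO problem

$$\min_{x\in\mathbb R^d}\Phi(x)\triangleq f(g(x)),\qquad f(y)=\mathbb E_\xi[F(y;\xi)],\qquad g(x)=\mathbb E_\zeta[G(x;\zeta)]\in\mathbb R^m,\tag{1}$$

where $\xi$ and $\zeta$ are independent. The components are Lipschitz and need be neither convex nor smooth. Liu, Luo and Low [1] gave the first finite-time guarantees in this setting. Their method GFCOM$^+$ finds a $(\delta,\epsilon)$-Goldstein stationary point with $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-5})$ function values. We know of no later published improvement.

Let $k\le m$ be the number of coordinates of $G$ that depend on $\zeta$. This number is often small. The portfolio model of [1] has inner function $(x,\langle r_\zeta,x\rangle)$, so $k=1$. The mean–semideviation risk of a loss $\psi$ also has $k=1$: take $G=(x,\psi(x;\zeta))$ and $F(x,y;\xi)=y+c(\psi(x;\xi)-y)_+$.

We propose gradient-free compositional search (GFCS), which improves on GFCOM$^+$ for every $k$, including $k=m$. We also prove a lower bound that matches its dependence on $\delta$ and $\epsilon$ for every fixed $k\ge2$. Table 1 lists the results.

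**Table 1.** Zeroth-order complexity of Problem (1), with the Lipschitz, variance and gap parameters held constant.

| Method | Problem | Complexity | Reference |
|---|---|---|---|
| GFCOM$^+$ | any $k$ | $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-5})$ | [1, Corollary 4.4] |
| GFCS | $k\le2$ | $\tilde{\mathcal O}(d\delta^{-1}\epsilon^{-3}+d\delta^{-2}\epsilon^{-2})$ | Corollary 4.2 |
| GFCS | any $k\ge2$ | $\tilde{\mathcal O}(d\min\{k,d\}\delta^{-1}\epsilon^{-3}+d\delta^{-\frac{2k}{k+2}}\epsilon^{-3}+d\delta^{-2}\epsilon^{-2})$ | Corollary 4.2 |
| Lower bound | fixed $k$, $d\gtrsim\log\frac1{\delta\epsilon}$ | $\Omega(\delta^{-\frac{2k}{k+2}}\epsilon^{-3}+\delta^{-2}\epsilon^{-2})$ | Theorem 5.1 |

## 2 Related Work

We discuss the two lines of work that meet in Problem (1), together with the sources of our tools.

### 2.1 Stochastic Compositional Optimization

Methods for smooth SCO track the inner value by averaging [2] or by recursive variance reduction [3]. For nonsmooth problems, Ruszczyński [4] proved asymptotic convergence. Rates are known under additional structure, such as weak convexity [5] or a particular risk functional [6]. The closest work is [1], whose assumptions and stationarity criterion we keep.

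Our estimators use randomized multilevel Monte Carlo [7, 8], which Hu, Chen and He [9] applied to biased optimization oracles. They also use recursive differences [10], arranged on a tree as in [11]. The search over inner values is, to our knowledge, new.

### 2.2 Complexity of Nonconvex Nonsmooth Optimization

Zhang et al. [12] began the non-asymptotic study of Goldstein stationarity. Cutkosky, Mehta and Orabona [13] obtained the first-order rate $\mathcal O(\delta^{-1}\epsilon^{-3})$ by online-to-nonconvex conversion. Building on this and on randomized smoothing [14], Kornowski and Shamir [15] obtained the zeroth-order rate $\mathcal O(d\delta^{-1}\epsilon^{-3})$. Xia and Yuan [16] proved a matching lower bound in a range of parameters. Our local routine is one epoch of the method of [13, 15], with clipping as in [17].

Our lower bound borrows three ideas: a hidden valley in a sloping background [18, 19], a chain with rarely revealed links [20], and a hidden cone that removes a stationary point [21].

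## 3 Preliminaries

This section fixes the model and recalls the facts that we need about smoothing.

### 3.1 Notations and Assumptions

Norms are Euclidean unless marked. The following assumptions are those of [1].

**Assumption 3.1.** $F(\cdot;\xi)$ is $L_f(\xi)$-Lipschitz and $G(\cdot;\zeta)$ is $L_g(\zeta)$-Lipschitz, with $\mathbb E L_f(\xi)^2\le G_f^2$ and $\mathbb E L_g(\zeta)^2\le G_g^2$.

**Assumption 3.2.** $\mathbb E\|G(x;\zeta)-g(x)\|^2\le\sigma_0^2$ for all $x$.

**Assumption 3.3.** The initial point satisfies $\Phi(x_0)-\inf\Phi\le R$.

We write $G(x;\zeta)=(g_1(x),G_2(x;\zeta))$ with $G_2\in\mathbb R^k$, $k\ge1$, and put $g_2=\mathbb EG_2$. The split is known to the algorithm. This is no restriction, because $k=m$ is always allowed. Set

$$L=G_fG_g,\quad \Delta=R+L\delta,\quad S=1+\frac{\sigma_0}{G_g\delta},\quad \kappa=\max\{k,2\},\quad \bar k=\min\{k,d\}.$$

An algorithm repeatedly submits a finite batch of points and receives the values of one fresh sample of $F$, or of $G$, at those points. Each point counts as one query. The notation $\tilde{\mathcal O}$ hides a fixed power of the logarithm of the parameters.

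### 3.2 Convergence Criteria

**Definition 3.4** ([12]). Let $\partial\Phi$ be the Clarke subdifferential and let $\partial_\delta\Phi(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial\Phi(y)$. The point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\operatorname{dist}(0,\partial_\delta\Phi(x))\le\epsilon$.

Every point is stationary if $\epsilon\ge L$, so we assume $\epsilon\le L$.

### 3.3 Randomized Smoothing

Let $h_\rho(x)$ be the average of $h$ over the ball of radius $\rho$ around $x$. Outside Appendix D, $w$ denotes a uniform vector on the unit sphere of $\mathbb R^d$.

**Lemma 3.5** ([14, 22]). *If $h$ is 1-Lipschitz, then $h_\rho$ is 1-Lipschitz and continuously differentiable, $|h_\rho-h|\le\rho$, and*

$$\nabla h_\rho(x)=\frac d\rho\,\mathbb E[h(x+\rho w)w]\in\partial_\rho h(x).$$

## 4 Algorithms for Nonconvex Nonsmooth SCO

We describe the method and then state its complexity. Replacing $G$ by $G/G_g$ and $F$ by $F(G_g\,\cdot)/L$, we assume $G_f=G_g=1$ in Section 4.1 and Appendices A–C.

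### 4.1 The Algorithms

Put $\rho=\delta/2$ and $\nu=\rho\epsilon/(12\sqrt d)$, and let $\Lambda\ge1$ be a confidence parameter. An *anchor* at $x$ is a guess $a$ for

$$\bar g(x)=\mathbb E\,g_2(x+\rho w).$$

Its *offset* is $o=a-\bar g(x)$. Working with this anchor amounts to working with the shifted objective

$$\phi^o=\big[f(g_1(\cdot),g_2(\cdot)+o)\big]_\rho.$$

In particular, $\phi^0=\Phi_\rho$.

**The gradient estimator.** Given a point $z$ and an anchor $a$, let $w,\xi$ and $(w_n,\zeta_n)_{n\ge1}$ be independent. For $p\ge0$ define

$$Y_p^\pm=a+2^{-p}\sum_{n=1}^{2^p}\big(G_2(z\pm\rho w;\zeta_n)-G_2(z+\rho w_n;\zeta_n)\big),$$

$$Z_p=\frac d{2\rho}\Big(F(g_1(z+\rho w),Y_p^+;\xi)-F(g_1(z-\rho w),Y_p^-;\xi)\Big)w.$$

Let $\bar p=\lceil\log_2(256\bar k/\epsilon^2)\rceil$. Draw $p\ge1$ independently with probability $2^{-p}$, and set

$$\mathrm{Grad}(z,a)=Z_0+\mathbf 1\{p\le\bar p\}\,2^p(Z_p-Z_{p-1}).$$

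Only the samples needed for this expression are drawn.

**The local routine.** Put $V=72d\bar k\bar p$, $N=\lceil4096V\Lambda/\epsilon^2\rceil$ and $D=\rho/N$. Write $[X]_U$ for the projection of $X$ onto the centered ball of radius $\sqrt{NU/\Lambda}$.

> **Algorithm 1: Probe$(x,a)$**
>
> 1. Set $y_0=z_0=x$, $a_0=a$ and $u_1=0$.
> 2. For $i=1,\dots,N$:
>    - Draw $\tau_i$ uniformly from $[0,1]$. Set $z_i=y_{i-1}+\tau_iu_i$ and $y_i=y_{i-1}+u_i$.
>    - With fresh $w,\zeta$, set $a_i=a_{i-1}+[G_2(z_i+\rho w;\zeta)-G_2(z_{i-1}+\rho w;\zeta)]_{4D^2}$.
>    - Set $v_i=[\mathrm{Grad}(z_i,a_i)]_V$.
>    - Let $u_{i+1}$ be the projection of $u_i-Dv_i/\sqrt{NV}$ onto $\{\|u\|\le D\}$.
> 3. Let $\bar v=\frac1N\sum_iv_i$. If $\|\bar v\|\le\epsilon/2$, **stall**. Otherwise **move** to $y_N$.

With high probability, a move decreases $\phi^o$, however large $o$ is. A stall certifies stationarity of $\Phi$ when $o$ is small. After a stall, we therefore try another anchor.

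**Coarse anchors.** Define

$$H=\lceil\log_4S\rceil+1,\quad Q=4^H,\quad J=\Big\lfloor\frac{4(H-1)}{\kappa+2}\Big\rfloor,\quad \alpha=\frac1{8H^3},\quad r_\ell=\alpha\nu\,2^{(J-\ell)_+}.$$

Note that $J\le H-1$, and that $J\ge1$ implies $k\le4H$.

The method runs in rounds, each of which tries to build a path $x_0,\dots,x_Q$. For $0\le t<Q$ and $0\le\ell\le H$, let

$$t^{(\ell)}=4^{H-\ell}\lfloor t/4^{H-\ell}\rfloor.$$

The *depth* $\ell(t)$ is the least $\ell$ with $t^{(\ell)}=t$. The *parent* of node $t>0$ is the node stored at index $\pi(t)=t^{(\ell(t)-1)}$.

The routine $\mathrm{Link}(t,r)$ estimates $\bar g(x_t)-\bar g(x_{\pi(t)})$ to accuracy $r$. It applies the median of means (Lemma A.2) to samples of

$$G_2(x_t+\rho w;\zeta)-G_2(x_{\pi(t)}+\rho w;\zeta).$$

For $t=0$ the parent terms are omitted. Moves have length at most $\rho$, and $\sigma_0^2+\rho^2\le(Q\rho)^2$. Hence these samples have variance at most $(4^{H-\ell(t)+1}\rho)^2$ in both cases.

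**The search.** Fix any order on the *digits* $\{\pm1\}^k$, and order the *words* $s=(s_1,\dots,s_J)$ lexicographically. A word encodes the correction

$$c(s)=\sum_{j=1}^Jj\,r_j\,s_j.$$

If $J=0$, the only word is empty and its correction is zero.

> **Algorithm 2: GFCS$(x_0)$**
>
> 1. Start a round: set $t=0$ and $a_0=\mathrm{Link}(0,r_0)$, and let $s$ be the lowest word.
> 2. Call Probe$(x_t,\hat a)$ with $\hat a=a_t-c(s)$.
> 3. If it moves to $x'$, increase $t$ by one and set $x_t=x'$.
>    - If $t=Q$, the round is *completed*. Set $x_0=x_Q$ and go to Step 1.
>    - Otherwise set $a_t=a_{\pi(t)}+\mathrm{Link}(t,r_{\ell(t)})$, reset $s_j$ to the lowest digit for all $j>\ell(t)$, and go to Step 2.
> 4. If it stalls, record the current node and $\hat a$.
>    - If $s$ is the highest word, go to Step 5.
>    - Otherwise replace $s$ by its successor, and let $j$ be the first position that changed. *Roll back* to $t\leftarrow2^{J-j}\lfloor t/2^{J-j}\rfloor$, discard later nodes from the path, and go to Step 2.
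> 5. Re-estimate, to accuracy $\alpha\nu$, the link of every node created in this round, including the root and the discarded nodes. Each node keeps its original parent. Summing links along ancestors gives new anchors $a'$. Return the point of a recorded stall with $\|\hat a-a'\|\le2\nu$, or any point if there is none.

### 4.2 Convergence Analysis

The following theorem is proved in Appendix C.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold and let $\beta\in(0,1)$. Run GFCS with $\Lambda=\log(CS^3\Delta/(\beta\delta\epsilon))$, where $C$ is a large universal constant. With probability at least $1-\beta$, it returns a $(\delta,\epsilon)$-Goldstein stationary point of $\Phi$ after*

$$\tilde{\mathcal O}\left(\frac{dL^2\Delta}{\delta\epsilon^3}\Big(\min\{k,d\}+S^{\frac{\kappa-2}{\kappa+2}}\Big)+\frac{dL^2S^2}{\epsilon^2}\right)$$

*queries. The hidden constants do not depend on $k$ or $m$.*

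Substituting $S=\mathcal O(1/\delta)$ gives the rates in Table 1.

**Corollary 4.2.** *If $G_f,G_g,\sigma_0,R$ are constants and $\delta\le1$, the complexity of GFCS is*

$$\tilde{\mathcal O}\big(d\min\{k,d\}\delta^{-1}\epsilon^{-3}+d\delta^{-\frac{2\kappa}{\kappa+2}}\epsilon^{-3}+d\delta^{-2}\epsilon^{-2}\big).$$

*For $k\le2$ and $\epsilon\le\delta$, this is $\tilde{\mathcal O}(d\delta^{-1}\epsilon^{-3})$.*

### 4.3 Discussion

The exponent comes from a balance. Measure cost in units of $dL^2/\epsilon^2$, and consider a round of about $S$ moves. Anchors accurate enough to certify stationarity cost about $S^2$ per round, which leads to the rate $d\delta^{-2}\epsilon^{-3}$. Anchors that are $K$ times coarser cost $S^2/K^2$, but leave $K^k$ candidate corrections. The two costs agree at $K=S^{2/(k+2)}$.

There are two obstacles to achieving this balance. First, the right correction changes along the path, and a new search at every point would be too expensive. Resetting only the trailing digits keeps the number of stalls at $\tilde{\mathcal O}(K^\kappa)$ for the whole round. Second, decreases of different shifted objectives need not add up to a decrease of $\Phi_\rho$. The rollback rule makes large changes of the correction rare on the retained path, so the decreases do add up.

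## 5 Lower Bounds for Nonconvex Nonsmooth SCO

The next theorem, proved in Appendix D, shows that this balance cannot be avoided.

**Theorem 5.1.** *There are universal constants $c,C>0$ with the following property. Let $k\ge1$, $\epsilon\le c$, $\delta\le c/k^2$ and $d\ge C(k+\log\frac1{\delta\epsilon})$. Suppose a randomized algorithm with a fixed query budget finds a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $2/3$ on every instance with $k$ random inner coordinates and $G_f=G_g=\sigma_0=R=1$. Then its budget is at least*

$$c\big(k^{-2}\delta^{-\frac{2k}{k+2}}\epsilon^{-3}+\delta^{-2}\epsilon^{-2}\big).$$

Together with Corollary 4.2, this determines the complexity in polylogarithmic dimension.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $k\ge2$ and $d\le\operatorname{polylog}\frac1{\delta\epsilon}$. Then the minimax query complexity is*

$$\tilde\Theta\big(\delta^{-\frac{2k}{k+2}}\epsilon^{-3}+\delta^{-2}\epsilon^{-2}\big).$$

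For $k\le2$, the factor $d$ is also necessary in high dimension. Problems without composition are the special case $G(x;\zeta)=(x,0)$. For these, Xia and Yuan [16] prove the lower bound $\Omega(d\delta^{-1}\epsilon^{-3})$ when $L=R=1$, $\epsilon\le\delta$, $\delta\epsilon$ is small, and $d\ge C(\delta\epsilon)^{-1}\log(2+\delta^{-1}\epsilon^{-3})$. In that range, GFCS is optimal in $d$, $\delta$ and $\epsilon$ simultaneously, up to logarithms.

## 6 Conclusion

Searching over inner values improves the known complexity of nonconvex nonsmooth SCO. It gives the optimal exponents of $\delta$ and $\epsilon$ for every fixed number $k\ge2$ of random inner coordinates.

Two questions remain. For fixed $k\ge2$, our upper and lower bounds differ by a factor $\tilde{\mathcal O}(d)$ in general. Also, our hard instances have deterministic inner coordinates in addition to the random ones, so we do not claim optimality on the smaller class $m=k$.

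## References

[1] Z. Liu, L. Luo, B. K. H. Low. Gradient-free methods for nonconvex nonsmooth stochastic compositional optimization. *NeurIPS*, 2024.

[2] M. Wang, E. X. Fang, H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Math. Program.*, 2017.

[3] J. Zhang, L. Xiao. Multi-level composite stochastic optimization via nested variance reduction. arXiv:1908.11468.

[4] A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. *SIAM J. Control Optim.*, 2021.

[5] Q. Hu, D. Zhu, T. Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. *NeurIPS*, 2023.

[6] D. S. Kalogerias, W. B. Powell. Zeroth-order stochastic compositional algorithms for risk-aware learning. *SIAM J. Optim.*, 2022.

[7] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

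[8] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[9] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.

[10] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[11] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.

[12] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

[13] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[14] T. Lin, Z. Zheng, M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

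[15] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[16] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[17] L. Liu, Y. Wang, L. Zhang. High-probability bound for non-smooth non-convex stochastic optimization with heavy tails. *ICML*, 2024.

[18] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

[19] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[20] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[21] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.

[22] A. Flaxman, A. T. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

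[23] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[25] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[26] Z. Zhang, G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.

---

Appendix A collects probabilistic tools. Appendices B and C analyze Algorithms 1 and 2. Appendix D proves the lower bound.

## A Supporting Lemmas

**Lemma A.1.**

*(a) For any square-integrable scalar $A$, possibly dependent on $w$, we have $\|\mathbb E[Aw]\|^2\le\mathbb E[A^2]/d$.*

*(b) If $h:\mathbb R^d\to\mathbb R^k$ is $M$-Lipschitz, then $\mathbb E\|h(w)-\mathbb Eh(w)\|^2\le2\min\{k,d\}M^2/d$.*

*(c) Pointwise, $|\phi^o-\phi^{o'}|\le\|o-o'\|$ and $\|\nabla\phi^o-\nabla\phi^{o'}\|\le\sqrt d\,\|o-o'\|/\rho$.*

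*Proof.* Part (a) follows from Cauchy–Schwarz and $\mathbb E\langle w,u\rangle^2=1/d$ for unit $u$.

For (b) with $d\ge2$, the Poincaré inequality on the sphere bounds the variance by $\mathbb E\|Dh\|_F^2/(d-1)$, where $Dh$ is the tangential differential. This map has operator norm at most $M$ and rank at most $\min\{k,d\}$. For $d=1$, the variance is at most $M^2$.

Part (c) follows from the Lipschitz continuity of $f$, Lemma 3.5 and (a). ∎

**Lemma A.2** (Median of means [23]). *From $\mathcal O(\Lambda(1+U/r^2))$ i.i.d. vectors of variance at most $U$, one can estimate their mean to accuracy $r$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* Form $\lceil8\Lambda\rceil$ groups of size $\lceil36U/r^2\rceil$. By the inequalities of Chebyshev and Hoeffding, more than half of the group means lie within $r/3$ of the mean, with the stated probability. Return a group mean lying within $2r/3$ of more than half of the group means. ∎

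For adapted $A_i\in[0,1]$ with conditional means at most $a$, we have $\mathbb E\exp(\sum_{i\le N}A_i)\le e^{2Na}$. Therefore

$$\mathbb P\Big(\sum_{i\le N}A_i>2Na+\Lambda\Big)\le e^{-\Lambda}.\tag{2}$$

**Lemma A.3.** *Let $X_1,\dots,X_N$ be adapted vectors with conditional means $\mu_i$ and conditional second moments at most $U$. Let $P_i$ be predictable linear maps of norm at most one. Each of the bounds*

$$\max_{n\le N}\Big\|\sum_{i\le n}P_i([X_i]_U-\mu_i)\Big\|\le4\sqrt{NU\Lambda},\qquad\sum_{i\le N}\|[X_i]_U\|^2\le3NU$$

*holds with probability at least $1-2e^{-\Lambda}$.*

*Proof.* Let $\tau=\sqrt{NU/\Lambda}$. Clipping changes each conditional mean by at most $U/\tau$, for a total of $\sqrt{NU\Lambda}$.

By Pinelis's inequality [24, Theorem 3.4], a Hilbert-space martingale with increments bounded by $a$ and total conditional variance at most $v$ ever reaches norm $r$ with probability at most $2\exp(-r^2/(2v+2ar/3))$. Taking $a=2\tau$, $v=NU$ and $r=3\sqrt{NU\Lambda}$ proves the first bound.

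For the second, apply (2) to $\|[X_i]_U\|^2/\tau^2$. ∎

## B Analysis of Algorithm 1

We first bound the bias and second moment of the gradient estimator.

**Lemma B.1.** *If $o=a-\bar g(z)$, then*

$$\|\mathbb E\,\mathrm{Grad}(z,a)-\nabla\phi^o(z)\|\le\epsilon/8,\qquad\mathbb E\|\mathrm{Grad}(z,a)\|^2\le V.$$

*Proof.* Given $w$, the vector $Y_p^\pm$ is an average of $2^p$ i.i.d. terms with mean $Y_\infty^\pm=g_2(z\pm\rho w)+o$. Since $w$ and $w_n$ are independent, Lemma A.1(b) gives

$$\mathbb E\|G_2(z\pm\rho w;\zeta_n)-G_2(z+\rho w_n;\zeta_n)\|^2\le4\bar k\rho^2/d.$$

Thus $\mathbb E\|Y_p^\pm-Y_\infty^\pm\|^2\le4\bar k\rho^22^{-p}/d$.

Define $Z_\infty$ using $Y_\infty^\pm$. Lemma 3.5 gives $\mathbb EZ_\infty=\nabla\phi^o(z)$. The difference of function values in $Z_\infty$ is odd and $2\rho L_f(\xi)$-Lipschitz in $w$. Hence $\mathbb E\|Z_\infty\|^2\le2d$ by Lemma A.1(b).

We can write $Z_p-Z_\infty=A_pw$ with $\mathbb EA_p^2\le4d\bar k2^{-p}$. The estimator has mean $\mathbb EZ_{\bar p}$, so by Lemma A.1(a) its bias is at most $2\sqrt{\bar k2^{-\bar p}}\le\epsilon/8$.

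Finally, $\mathbb E\|Z_0\|^2\le12d\bar k$ and $\mathbb E\|Z_p-Z_{p-1}\|^2\le24d\bar k2^{-p}$. Therefore

$$\mathbb E\|\mathrm{Grad}\|^2\le2\mathbb E\|Z_0\|^2+2\sum_{p=1}^{\bar p}2^p\,\mathbb E\|Z_p-Z_{p-1}\|^2\le72d\bar k\bar p.\qquad∎$$

**Lemma B.2.** *Let $o=a-\bar g(x)$. With probability at least $1-10e^{-\Lambda}$, Probe$(x,a)$ uses $\mathcal O(N\bar p)$ queries and has the following properties.*

*(a) If it moves to $x'$, then $\phi^o(x')\le\phi^o(x)-\rho\epsilon/4$.*

*(b) If it stalls and $\|o\|\le3\nu$, then $x$ is $(\delta,\epsilon)$-Goldstein stationary for $\Phi$.*

*Proof.* We use Lemma A.3 four times, Azuma's inequality once and (2) once. This accounts for the failure probability. Put $\gamma=\sqrt{V\Lambda/N}\le\epsilon/64$.

Since $\|z_i-z_{i-1}\|\le2D$, Lemma A.3 applied to the anchor increments gives

$$\|a_i-\bar g(z_i)-o\|\le8\rho\sqrt{\Lambda/N}\quad\text{for all }i.$$

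Write $\nabla_i=\nabla\phi^o(z_i)$. By Lemmas A.1(c) and B.1, and because $V\ge64d$, the conditional mean of $\mathrm{Grad}(z_i,a_i)$ is then within $\epsilon/8+\gamma$ of $\nabla_i$.

Apply Lemma A.3 to the gradient estimates, with $P_i$ the identity and with $P_i=\langle u_i/D,\cdot\rangle$. This gives

$$\Big\|\bar v-\frac1N\sum_i\nabla_i\Big\|\le\frac\epsilon8+5\gamma,\qquad\sum_i\langle\nabla_i-v_i,u_i\rangle\le\rho\Big(\frac\epsilon8+5\gamma\Big),\qquad\sum_i\|v_i\|^2\le3NV.\tag{3}$$

For (a), note that $\phi^o(y_i)-\phi^o(y_{i-1})=\mathbb E_{\tau_i}\langle\nabla_i,u_i\rangle$. Azuma's inequality yields

$$\phi^o(y_N)-\phi^o(x)\le\sum_i\langle\nabla_i,u_i\rangle+2D\sqrt{2N\Lambda}\le\sum_i\langle\nabla_i,u_i\rangle+\rho\gamma.$$

Let $\eta=D/\sqrt{NV}$. For $\|u\|\le D$, the projection step satisfies

$$2\eta\langle v_i,u_i-u\rangle\le\|u_i-u\|^2-\|u_{i+1}-u\|^2+\eta^2\|v_i\|^2.$$

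Summing with $u=-D\bar v/\|\bar v\|$ gives $\sum_i\langle v_i,u_i\rangle\le-\rho\|\bar v\|+2\rho\gamma$. Together with (3), we obtain

$$\phi^o(y_N)-\phi^o(x)\le\rho(-\|\bar v\|+\epsilon/8+8\gamma)\le-\rho\epsilon/4.$$

For (b), all $z_i$ lie within $\rho$ of $x$, so $\frac1N\sum_i\nabla\phi^0(z_i)\in\partial_\delta\Phi(x)$. By (3) and Lemma A.1(c), this vector has norm at most $\epsilon/2+\epsilon/4+3\nu\sqrt d/\rho=\epsilon$.

One iteration costs $\mathcal O(1+2^p\mathbf 1\{p\le\bar p\})$ queries. Applying (2) to $2^{p-\bar p}\mathbf 1\{p\le\bar p\}$ bounds the total by $\mathcal O(N\bar p+2^{\bar p}\Lambda)=\mathcal O(N\bar p)$. ∎

## C Convergence Analysis of Algorithm 2

In Lemmas C.1 and C.2, we assume that all calls so far satisfy the guarantees of Lemmas A.2 and B.2. On the stored path, put $e_t=a_t-\bar g(x_t)$. Either $t^{(\ell)}=t^{(\ell-1)}$, or $t^{(\ell)}$ has depth $\ell$ and parent $t^{(\ell-1)}$. Hence

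$$\|e_0\|\le r_0,\qquad\|e_{t^{(\ell)}}-e_{t^{(\ell-1)}}\|\le r_\ell\quad(1\le\ell\le H).\tag{4}$$

The first lemma shows that the search cannot skip the right correction.

**Lemma C.1.** *If Step 5 is reached, then some stall recorded in that round has an offset of norm at most $\nu$. The output is $(\delta,\epsilon)$-Goldstein stationary.*

*Proof.* For the current index $t$, define a word $s^*(t)$ by

$$c_0=0,\qquad s_j^*=\operatorname{sign}(e_{t^{(j-1)}}-c_{j-1}),\qquad c_j=c_{j-1}+jr_js_j^*,$$

with coordinatewise signs and $\operatorname{sign}0=1$.

We claim that $\|e_{t^{(j)}}-c_j\|_\infty\le(j+1)r_j$ for $0\le j\le J$. The case $j=0$ is in (4). For the induction step, we have $\|e_{t^{(j-1)}}-c_{j-1}\|_\infty\le jr_{j-1}=2jr_j$. The choice of signs gives $\|e_{t^{(j-1)}}-c_j\|_\infty\le jr_j$, and (4) completes the step.

Applying (4) at the remaining depths gives $\|e_t-c(s^*(t))\|_\infty\le(H+1)\alpha\nu$. If $J\ge1$, then $k\le4H$, and so

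$$\|e_t-c(s^*(t))\|\le\nu.\tag{5}$$

If $J=0$, then (5) follows directly from (4).

Next we show that $s\le s^*(t)$ holds until a stall occurs with $s=s^*(t)$. It holds at the start of the round. Observe that the first $j$ digits of $s^*(t)$ depend only on the nodes $t^{(0)},\dots,t^{(j-1)}$.

- A move to a node of depth $\ell$ leaves the digits of $s^*$ in positions at most $\ell$ unchanged. All later digits of $s$ become lowest, so the inequality persists.
- At a stall with $s<s^*(t)$, the successor of $s$ is at most $s^*(t)$. Its digits after position $j$ are lowest. The rollback leaves $t^{(0)},\dots,t^{(j-1)}$ unchanged, because $2^{J-j}$ divides $4^{H-j+1}$. The inequality again persists.

Step 5 follows a stall at the highest word. Some stall therefore had $s=s^*(t)$, and (5) bounds its offset.

The anchors $a'$ have error at most $(H+1)\alpha\nu\le\nu$, so this stall passes the test in Step 5. Any stall that passes has an offset of norm at most $3\nu$, and Lemma B.2(b) applies. ∎

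The second lemma shows that progress on shifted objectives gives progress on $\phi^0$.

**Lemma C.2.** *A completed round satisfies $\phi^0(x_Q)\le\phi^0(x_0)-Q\rho\epsilon/6$.*

*Proof.* Fix $1\le j\le J$. Let $t^-$ be the largest multiple of $2^{J-j}$ not exceeding the current index $t$. We claim that all stored moves from indices in $[t^-,t)$ used the current value of $s_j$.

A reset of $s_j$, or a rollback at a position at most $j$, leaves $t=t^-$ and makes the claim vacuous. A rollback at a later position changes neither $s_j$ nor $t^-$. Every other move also preserves the claim.

Now let $s(t)$ be the word used for the move from $t$ on the completed path. By the claim, $s_j(t)$ is constant on aligned intervals of length $2^{J-j}$. The offset $o_t=e_t-c(s(t))$ is therefore a sum of the following step functions of $t$:

- for each $0\le\ell\le H$, one with $4^\ell$ pieces and norm at most $r_\ell$, by (4);
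- for each $1\le j\le J$, one with $Q2^{j-J}$ pieces and norm $jr_j\sqrt k$.

Put $o_{-1}=o_Q=0$. Using $4^\ell r_\ell\le\alpha\nu Q$, and $k\le4H$ when $J\ge1$, we get

$$\sum_{t=0}^Q\|o_t-o_{t-1}\|\le2\alpha\nu Q\,(H+1+2H^{5/2})\le\nu Q.$$

Each move decreases $\phi^{o_t}$ by at least $\rho\epsilon/4$. By Lemma A.1(c), changing offsets costs at most $\nu Q\le Q\rho\epsilon/12$ in total. ∎

It remains to count the work, including the work on discarded nodes. Put $b=2^\kappa\ge4$.

**Lemma C.3.** *A round has at most $1+2Jb^J$ stalls. The sum of $16^{H-\ell(t)}$ over its discarded nodes is at most $2J^2b^J$.*

*Proof.* The case $J=0$ is immediate. Otherwise, consider any finite initial part of the round. Let $M_j$ count the rollbacks at positions at most $j$. Let $n_\ell$ count the created nodes of depth $\ell$.

The rank of the prefix $(s_1,\dots,s_j)$ lies in $[0,b^j)$. It increases by one at each rollback counted by $M_j$. It decreases only on arrival at a node of depth $\ell<j$, and then by less than $b^{j-\ell}$. Thus

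$$M_jb^{-j}\le1+\sum_{\ell=1}^{j-1}n_\ell b^{-\ell}.\tag{6}$$

A rollback at position $i$ discards indices lying strictly between two consecutive multiples of $q_i=2^{J-i}$. It discards no node of depth $\ell$ unless $4^{H-\ell}<q_i$, which forces $i<\ell$. In that case it discards at most $q_i4^{\ell-H}$ such nodes.

Put $\mu=\max_jM_jb^{-j}$. The stored path has at most $4^\ell$ nodes of depth $\ell$. Hence, for $\ell<J$,

$$n_\ell b^{-\ell}\le1+\mu\sum_{i<\ell}b^{i-\ell}2^{J-i}4^{\ell-H}\le1+\mu\,2^{\ell+J-2H}.$$

Substituting in (6) gives $\mu\le J+\mu4^{J-H}\le J+\mu/4$. So $\mu\le2J$, which bounds the number of stalls.

One rollback at position $i$ discards weight at most $q_i\sum_{\ell:\,4^{H-\ell}<q_i}4^{H-\ell}\le q_i^2$. The total discarded weight is therefore at most $\sum_iM_i4^{J-i}\le2J^2b^J$.

These bounds hold for every initial part of the round, so the round is finite. ∎

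### C.1 Proof of Theorem 4.1

Put $T=\Delta/(\delta\epsilon)\ge1$ and $P=S^{2\kappa/(\kappa+2)}\le S^2$. By the definitions of $H$ and $J$,

$$Q=\Theta(S),\qquad Q+b^J+Q^24^{-J}=\mathcal O(P).$$

Suppose first that every call satisfies its guarantee. Initially $\phi^0(x_0)-\inf\phi^0\le\Delta$, so Lemma C.2 allows at most $1+12T/Q$ rounds. The algorithm thus reaches Step 5, and Lemma C.1 shows that its output is stationary.

*Cost of Probe.* By Lemma C.3, a round makes $\mathcal O(Q+J^2b^J)=\tilde{\mathcal O}(P)$ calls. If $J\ge1$, then $\bar k\le4H$, so each call costs $\tilde{\mathcal O}(d\epsilon^{-2})$.

If $J=0$, all offsets have norm at most $\nu$. Each move then decreases $\phi^0$ by at least $\rho\epsilon/4-2\nu\ge\rho\epsilon/12$, and the first stall leads to Step 5. In this case there are $\mathcal O(T)$ calls in total, each of cost $\tilde{\mathcal O}(d\bar k\epsilon^{-2})$.

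*Cost of Link.* In Steps 1 and 3, a node of depth $\ell$ costs

$$\tilde{\mathcal O}\big(1+d\epsilon^{-2}16^{H-\ell}4^{-(J-\ell)_+}\big).$$

For the retained nodes, we use

$$\sum_{\ell=0}^H4^\ell16^{H-\ell}4^{-(J-\ell)_+}\le(H+1)Q^24^{-J}.$$

Lemma C.3 covers the discarded nodes. Hence the links of one round cost $\tilde{\mathcal O}(d\epsilon^{-2}P)$. Step 5 is executed once. The same calculation without the factor $4^{-(J-\ell)_+}$ bounds its cost by $\tilde{\mathcal O}(d\epsilon^{-2}S^2)$.

The total is

$$\tilde{\mathcal O}\big(d\epsilon^{-2}(\bar kT+TP/S+S^2)\big).$$

Undoing the normalization gives the stated bound.

*Failure probability.* As long as no call fails, the algorithm makes $\mathcal O(TS^3)$ calls to Probe and Link. Given the past, each call fails with probability at most $10e^{-\Lambda}$. A union bound over the first failure completes the proof. ∎

## D Proof of the Lower Bound

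The notation in this appendix is local. It suffices to construct instances whose parameters $G_f,G_g,\sigma_0,R$ are bounded by a universal constant $C_0\ge1$. Replacing $G$ by $G/C_0$ and $F$ by $F(C_0\,\cdot)/C_0^2$ then makes them at most one, and changes $\epsilon$ only by a constant factor.

The instance has about $1/\epsilon$ consecutive gates. To pass a gate, the algorithm must locate a hidden point of $\mathbb R^k$, either by sampling $G$ or by searching with $F$.

### D.1 The Hard Instance

Set

$$\eta=10^5\epsilon\le\tfrac1{100},\qquad n=\lfloor1/\eta\rfloor,\qquad\varrho=1000\delta,\qquad M=\lceil\delta^{-2k/(k+2)}\rceil.$$

Let $\Theta$ consist of $M$ points of the grid $5\varrho\{0,\dots,\lceil M^{1/k}\rceil-1\}^k$. Every $\theta\in\Theta$ has $\|\theta\|_\infty\le10^4\delta^{k/(k+2)}$. Since $\delta\le c/k^2$ with $c$ small,

$$\sqrt k\,\|\theta\|_\infty\le1,\qquad\|\theta\|_\infty^2=\mathcal O(1/M).\tag{7}$$

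The variable $x$ consists of a scalar $h$ and three blocks in $\mathbb R^k\times\mathbb R^{d'}$. Here $d'=\lceil C'\log\frac1{\delta\epsilon}\rceil$ for a large constant $C'$. Any further coordinates are unused. Let $b_j=(z_j,u_j)$ denote block number $j\bmod3$.

For $1\le j\le n$, draw a *secret* $(\theta_j,v_j)$, with $\theta_j$ uniform on $\Theta$ and $v_j$ uniform on the unit sphere of $\mathbb R^{d'}$. All draws are independent. Writing $\operatorname{clip}_I$ for projection onto an interval $I$, define

$$w_j=(z_j-\theta_j,u_j),\qquad\Gamma_j=\min\{\|w_j\|,\ 2\|w_j\|-3\langle v_j,u_j\rangle-\varrho\},\qquad q_j=\operatorname{clip}_{[-2,45]}(\Gamma_j+3).$$

Put $q_0\equiv-2$. Each $q_j$ is 5-Lipschitz.

We say that $x$ *touches* $j$ if $\langle v_j,u_j\rangle>\|u_j\|/6$. If $x$ does not touch $j$, then

$$q_j>2,\qquad\text{and}\qquad\Gamma_j=\|w_j\|\ \text{ whenever }\|z_j-\theta_j\|>2\varrho.\tag{8}$$

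Define the walls of the valley by

$$W_0=200(h-2),\qquad W_i=\max\{q_i,\ q_{i-1}+200(i-h),\ 200(h-i-2)\}\quad(1\le i\le n),$$

$$\bar W=\min_{0\le i\le n}W_i,\qquad W=\operatorname{clip}_{[0,1]}\bar W.$$

Define the gates and a confining term by

$$\beta_j(h,\gamma)=\big(\operatorname{clip}_{[-2,45]}(\gamma+3)+1-200|h-j-1|\big)_+,$$

$$B=\sum_{j=1}^n\beta_j(h,\Gamma_j),\qquad K=\sum_{i=1}^3(\|b_i\|-40)_+.$$

Each $\beta_j$ lies in $[0,46]$ and vanishes unless $|h-j-1|<1/4$. The objective is

$$\Phi=\Phi^0+\eta(1-W)B,\qquad\Phi^0=W+\eta(2W-1)h+K.$$

The function $W$ is 205-Lipschitz. It equals $0$ for $h\le2$ and $1$ for $h\ge n+3$. Hence $\Phi^0$ is $\mathcal O(1)$-Lipschitz, $\Phi(0)=0$ and $\inf\Phi\ge-\eta(n+3)\ge-2$. We take $x_0=0$.

**The oracles.** Let $\zeta_1,\dots,\zeta_n$ be independent vectors with independent coordinates in $\{\pm1/\sqrt k\}$ and $\mathbb E\zeta_j=\eta\theta_j$. They exist by (7). Let $\xi$ be Bernoulli with mean $\eta^2$. Set

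$$\chi_j=\operatorname{clip}_{[0,1]}\min\{2-\bar W,\ 2-4|h-j-1|\},\qquad G(x;\zeta)=\Big(x,\sum_j\chi_j(x)\zeta_j\Big),$$

$$F(x,y;\xi)=\Phi^0+\eta(1-W)\sum_j\beta_j\big(h,\|(z_j-y/\eta,u_j)\|\big)+\frac\xi\eta(1-W)\sum_j\big[\beta_j(h,\Gamma_j)-\beta_j(h,\|w_j\|)\big].\tag{9}$$

In each sum, different summands are nonzero on disjoint ranges of $h$. Thus $G$ is $\mathcal O(1)$-Lipschitz and has variance at most one. The Lipschitz constant of $F$ is $\mathcal O(1+\xi/\eta)$, whose second moment is $\mathcal O(1)$.

Whenever $W<1$ and $|h-j-1|<1/4$, the random part of $G$ has mean $\eta\theta_j$. It follows that $f\circ g=\Phi$.

### D.2 Location of the Stationary Points

We first find a descent direction within one block.

**Lemma D.1.** *Fix $j$ and a ball of radius $2\delta$ in the block $b_j$. There is a vector $p$ with $\|p\|\le2$ such that, almost everywhere in the ball,*

- *the derivative of $\Gamma_j$ along $p$ is at most $-1/10$ wherever $\Gamma_j\ge-5$;*
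- *the derivative of $\|b_j\|$ along $p$ is at most $-1/10$ wherever $\|b_j\|\ge40$.*

*Proof.* Drop the index $j$ and put $\hat v=(0,v)$. Let $b^\circ$ and $w^\circ$ be the values at the center. If $w^\circ\ne0$, put $e=w^\circ/\|w^\circ\|$ and $t=\langle e,\hat v\rangle$.

Suppose first that $\|w^\circ\|\le200\delta$ or $t\ge3/4$. Then $\|w\|-3\langle\hat v,w\rangle<\varrho$ throughout the ball, so $\Gamma$ equals its second branch. If the ball misses $\{\|b\|\ge40\}$, take $p=\hat v$, which gives a derivative at most $-1$. Otherwise $\|w^\circ\|\ge38$ and $t\ge3/4$, so $\Gamma<-5$ throughout the ball. Then $p=-b^\circ/\|b^\circ\|$ works.

In the remaining case, take $p=\hat v-e$. On the ball, $w/\|w\|$ is within $1/50$ of $e$. Therefore

$$\langle w/\|w\|,p\rangle\le t-1+1/25\le-0.21.$$

The second branch has derivative $2\langle w/\|w\|,p\rangle-3(1-t)\le-0.21$. If $\|b\|\ge40$, then $b/\|b\|$ is within $2\|\theta\|/40\le1/20$ of $w/\|w\|$. Hence $\langle b/\|b\|,p\rangle\le-0.11$. ∎

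**Lemma D.2.** *Every $(\delta,\epsilon)$-Goldstein stationary point of $\Phi$ touches $n$.*

*Proof.* Suppose that $x$ does not touch $n$. Let $\mathcal B$ be the open ball of radius $2\delta$ around $x$.

*Choice of direction.* Call $i\in\{1,\dots,n\}$ *relevant* if $h\in[i-\frac14,i+\frac94]$ somewhere in $\mathcal B$. Only relevant indices $i\ge1$ have $q_i$ occurring in a positive summand of $B$, or in a branch of $\bar W$ that is active where $0<W<1$. Each block carries at most one relevant index. Choose a direction in each block by Lemma D.1, using that index, or any index of the block if none is relevant.

A *floor point* is a point with $W=B=0$. Let $\tau=1/20000$. Give the direction the $h$-component $+\tau$ if $\mathcal B$ contains a floor point, and $-\tau$ otherwise. The resulting vector $p$ has norm at most 4.

Denote derivatives along $p$ by primes. Almost everywhere in $\mathcal B$,

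$$\Phi'=(1+2\eta h-\eta B)W'+\eta(2W-1)h'+\eta(1-W)B'+K'.$$

We use throughout that two Lipschitz functions have the same gradient almost everywhere on the set where they agree.

For relevant $i$ we have $q_i'\le0$, and $q_i'\le-1/10$ where $-2<q_i<45$. Hence $W',B'\le1/100$. Also, $W'=0$ unless $0<W<1$, in which case the coefficient of $W'$ lies in $[1/2,4]$. We show that $\Phi'\le-\eta\tau$ almost everywhere.

If some block has norm greater than 40, then $K'\le-1/10$, and the claim follows. Otherwise $K'=0$ and all $q_i<45$. Three cases remain.

*Case $W=0$.* Here $\Phi'=\eta(B'-h')$. If $B=0$, the point is a floor point, so $h'=\tau$ and $\Phi'=-\eta\tau$. If $B>0$, the active $q_j$ exceeds $-1$, so $B'\le-0.09$.

*Case $W=1$.* Since $W$ is 205-Lipschitz, $\mathcal B$ contains no floor point. Thus $\Phi'=\eta h'=-\eta\tau$.

*Case $0<W<1$.* It suffices to show that $W'\le-1/100$. Choose $i$ with $W=W_i$, and consider its active branch.

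1. If $W=q_i$, then $W'\le-1/10$.

2. Suppose $W=q_{i-1}+200(i-h)$. If $q_{i-1}\le0$, then $0<200(i-h)<3$. Every branch of $W_{i-1}$ would then be nonpositive, contradicting $W>0$. So $q_{i-1}>0$ and $W'\le-0.09$.

3. Suppose $W=200(h-i-2)$. By (8), $q_n>1$ throughout $\mathcal B$, so $i<n$. Assume that $\mathcal B$ contains a floor point $\tilde x$. Then $W\le820\delta$ at the present point, so $200|\tilde h-i-2|\le1620\delta\le1/2$. Since $B(\tilde x)=0$, we get $q_{i+1}(\tilde x)\le-1/2$. At the present point, $q_{i+1}$ and the other two branches of $W_{i+1}$ are therefore negative, contradicting $W>0$. So there is no floor point, and $W'=-200\tau=-1/100$.

The Clarke subdifferential can be computed from gradients outside any null set [25, Theorem 2.5.1]. Hence every $g\in\partial_\delta\Phi(x)$ has $\langle g,p\rangle\le-\eta\tau$. It follows that $\|g\|\ge\eta\tau/4>\epsilon$. ∎

### D.3 Proof of Theorem 5.1

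Put $N_1=c_1M/(k^2\eta^2)$ for a small universal constant $c_1$. Consider an algorithm that makes at most $N_*=nN_1/2$ queries. We run it against a simulated oracle that uses the same samples as the true one.

**The simulation.** There are stages $j=1,\dots,n$. In stage $j$, the simulator replaces $\bar W$ by $\min_{i<j}W_i$ and deletes the $j$th summand of the last sum in (9).

The stage ends at the first $F$-batch that has $\xi=1$ and contains a point with $\|z_j-\theta_j\|\le2\varrho$. That batch is answered without the deletion. The simulation stops if stage $n$ ends.

If $\min_{i<j}W_i<2$, then $h<j+1.01$. So in stage $j$, all contributions with index greater than $j$ vanish. Before the last answer of the stage, the answers depend only on earlier secrets and on the samples $\xi,\zeta_1,\dots,\zeta_j$.

**Agreement with the true oracle.** For each $i$, the points submitted or output in stages at most $i$ are independent of $v_i$. By the standard bound on spherical caps, each touches $i$ with probability at most $e^{-d'/72}$. The probability that this happens for some $i$ is at most

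$$n(N_*+1)e^{-d'/72}\le1/10,$$

when $C'$ is large.

Outside this event, (8) shows that all simulated answers equal the true answers. By Lemma D.2, the algorithm can then succeed only if all $n$ stages end.

**The cost of a stage.** Condition on the history at the start of stage $j$ and on the earlier secrets. The point $\theta_j$ is still uniform on $\Theta$. Let $E_j$ be the event that one of the first $\lfloor N_1\rfloor$ queries of the stage is an $F$-query with $\xi=1$ and $\|z_j-\theta_j\|\le2\varrho$.

Consider a reference experiment in which the stage never ends and $\zeta_j$ has mean zero. Its queries are independent of $\theta_j$. Each batch is chosen before its sample is drawn, so in expectation at most $\eta^2N_1$ of these queries have $\xi=1$. For each query, $z_j$ is within $2\varrho$ of at most one point of $\Theta$. Hence $E_j$ has probability at most $\eta^2N_1/M$ in the reference experiment.

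Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence in each coordinate, one true draw of $\zeta_j$ has divergence at most

$$k\eta^2\|\theta_j\|^2=\mathcal O(k^2\eta^2/M)$$

from a reference draw, by (7). The event $E_j$ involves at most $N_1$ draws. Pinsker's inequality therefore gives

$$\mathbb P(E_j)\le\frac{\eta^2N_1}M+\mathcal O\Big(\sqrt{k^2\eta^2N_1/M}\Big)\le\frac1{10},$$

when $c_1$ is small.

If all stages end within $N_*$ queries, then at least $n/2$ of the events $E_j$ occur. By Markov's inequality, this has probability at most $1/5$. The success probability, averaged over the secrets, is thus at most $3/10$. Consequently, the budget of a successful algorithm exceeds

$$N_*=\Omega\big(k^{-2}\delta^{-2k/(k+2)}\epsilon^{-3}\big).$$

**The second term.** We use a two-point testing argument; compare the one-dimensional instance of Zhang and Lan [26]. Let the first random inner coordinate be $2\epsilon(x_1-\theta)+\zeta$, where $\zeta$ is standard normal and $\theta=\pm2\delta$. Let all other inner coordinates be zero, and let $F$ be the absolute value of that first coordinate.

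Then $\Phi(x)=2\epsilon|x_1-\theta|$, and every $(\delta,\epsilon)$-stationary point satisfies $|x_1-\theta|\le\delta$. A successful output therefore identifies $\theta$.

One sample reveals at most $\zeta-2\epsilon\theta$, whose two possible laws have Kullback–Leibler divergence $32\epsilon^2\delta^2$. By Pinsker's inequality, success with probability $2/3$ in both cases requires $\Omega(\delta^{-2}\epsilon^{-2})$ samples.

The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎
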